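\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Double robust subset inference on the minimizer\\ in continuous updating GMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a test of linear restrictions on the pseudo-true value of continuous updating GMM in homoskedastic linear models. It concerns the minimizer of the population objective function, not just a stationary point, and applies to any subset of the parameters. In the normal model its finite sample size equals the nominal level, with no condition on the strength of identification, the amount of misspecification, or the numbers of parameters and moments. It attains the local power envelope whenever the pseudo-true value is well identified. For one coefficient it combines the $\chi^2(1)$ critical value with a $\chi^2(2)$ check on the gap between two characteristic roots, without splitting the level, and its confidence set solves a quadratic inequality. The size result follows from a finite sample Wilks theorem for hypotheses that consist of minimal submanifolds with edges. We also show that similar tests cannot separate the minimizer from other stationary points, and that the power enhancement rule of Kleibergen and Zhan (2021) has size at least 9.8\% at the 5\% level.
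\end{abstract}

\section{Introduction}

Two lines of research have made inference in the generalized method of moments (GMM) more reliable. One allows for weak identification, see Anderson and Rubin (1949), Moreira (2003) and Kleibergen (2005). The other allows for misspecification, see Hall and Inoue (2003) and Hansen and Lee (2021). Kleibergen and Zhan (2021), henceforth KZ, join the two. Their object of interest is the pseudo-true value, which minimizes the population version of the continuous updating objective function of Hansen et al.\ (1996). They test it with the double robust Lagrange multiplier (DRLM) statistic.

Three problems remain in their analysis, even for homoskedastic linear models. First, the DRLM statistic tests a first order condition, so it also accepts maximizers and saddle points. KZ remove these by a power enhancement rule whose size they assess by simulation. Second, confidence sets for one of $m$ coefficients are obtained by projection. Under strong identification this makes a 95\% interval 43\% too long when $m=3$ and 70\% too long when $m=5$. Third, KZ ask whether the power envelope of Andrews et al.\ (2006) has a counterpart under misspecification.

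The subset tests of Guggenberger et al.\ (2012, 2019), Kleibergen (2021) and Londschien and B\"uhlmann (2024) assume correct specification. Vestre (2026) and Ding and Yap (2026) allow for misspecification, but use two-step procedures for a different object, the scalar two stage least squares estimand. The pseudo-true value is determined by a singular vector, and normal approximations for linear functions of such vectors need a diverging spectral gap, see Agterberg (2023). Closest to this paper is Kleibergen and Zhan (2026), who derive conditional critical values for a test of no identification. That hypothesis is one of those treated below.

In this paper, we address the three problems with one closed form test, the double robust minimizer (DRM) test. Its size equals the nominal level for any linear restrictions, and it attains the local power envelope when the pseudo-true value is well identified. For a single restriction, it is consistent against every sequence of alternatives against which some size correct test is consistent.

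The difficulty is that the null hypothesis is a curved set with edges, where two stationary points tie for the minimum. Chi-squared critical values can fail at such points, see Drton (2009), and here they do. Andrews and Mikusheva (2016) bound likelihood ratio statistics by the maximal curvature of the hypothesis, which here is infinite. We use instead that its \emph{mean} curvature is zero. Two of our tools are classical: the comparison inequality for the distance to a minimal submanifold (Heintze and Karcher (1978); see Thompson (2016) for its use with Brownian motion), and the deduction of minimality from symmetry (Hsiang and Lawson (1971); see Kozhasov (2021) for matrices with repeated eigenvalues). The new step is the treatment of the edges. Each can be tested at the full level, with its own degrees of freedom, and no Bonferroni correction is needed.

The second section states the model and the hypothesis. The third section defines the DRM test and establishes its size, and the fourth section analyzes its power. The fifth section covers estimated covariance matrices and many moments. The sixth section revisits the applications in KZ, and the seventh concludes. All proofs are in the Appendix.

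\section{Linear GMM with potential misspecification}

There are $m$ parameters $\theta$ and $k\geq p=m+1$ moment equations. The sample and population moments are $\hat\Pi b(\theta)$ and $\Pi b(\theta)$, where $b(\theta)=(1,-\theta')'$ and the $k\times p$ matrix $\Pi$ is unrestricted. We number the coordinates of $b$ from $0$ to $m$. Until Section 5 we use the normal model in which KZ study power.

\paragraph{Assumption 1.} \textit{$\sqrt T\,\mathrm{vec}(\hat\Pi-\Pi)\sim N(0,\Sigma\otimes\Omega)$, where $\Sigma:p\times p$ and $\Omega:k\times k$ are known and positive definite.}

\paragraph{Running example 1: Linear asset pricing model} The matrix $\hat\Pi=(\bar R\ \vdots\ \hat\beta)$ holds the average returns and the estimated betas, $\theta$ holds the risk premia, $\Omega$ is the error covariance matrix, and $\Sigma=\mathrm{diag}(1,Q_{FF}^{-1})$ with $Q_{FF}$ the covariance matrix of the factors.

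\paragraph{Running example 2: Linear IV regression model} The matrix $\hat\Pi$ holds the least squares coefficients of the outcome and the endogenous regressors on the instruments $z_t$. Here $\Sigma$ is the covariance matrix of the reduced form errors and $\Omega=(T^{-1}\sum_tz_tz_t')^{-1}$.

\medskip

The pseudo-true value $\theta^*$ minimizes $Q(b(\theta))$, where
\[
Q(b)=\frac{b'\Pi'\Omega^{-1}\Pi b}{b'\Sigma b}.
\]
For a $p\times q$ matrix $K$ of rank $q$, $1\le q\le m$, we test
\[
\mathrm{H}_0:\ \text{some minimizer $b\neq0$ of $Q$ satisfies } K'b=0 .
\]
The restriction $R\theta^*=r$ corresponds to $K'=(r\ \vdots\ R)$. With $K=(1,0,\ldots,0)'$, H$_0$ states that the minimum is reached at an infinite value of $\theta$. This is the case in KZ where the identification strength does not exceed the misspecification, so that the pseudo-true value has no structural interpretation.

We standardize the model as
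\[
Z=\sqrt T\,\Omega^{-1/2}\hat\Pi\Sigma^{-1/2}=M+E,\qquad M=\sqrt T\,\Omega^{-1/2}\Pi\Sigma^{-1/2},
\]
so $E$ has independent standard normal entries. Throughout, $\|\cdot\|$ is the Euclidean (Frobenius) norm. For a $k\times p$ matrix $A$, let $\sigma_1(A)\le\cdots\le\sigma_p(A)$ be its singular values and $V(A)$ the eigenspace of $A'A$ for the smallest eigenvalue. Let $L=\{v:K'\Sigma^{-1/2}v=0\}$. Since $TQ(b)=\|Mv\|^2/\|v\|^2$ for $v=\Sigma^{1/2}b$, the hypothesis reads
\[
\mathrm{H}_0:\ M\in\N_1=\{A:V(A)\cap L\neq\{0\}\}.
\]

Under correct specification, good tests are found among the similar ones. That route is closed here.

\paragraph{Proposition 1.} \textit{Under Assumption 1, a test that rejects with probability $\alpha$ at every $M\in\N_1$ also does so at every $M$ for which $L$ contains an eigenvector of $M'M$.}\medskip

\begin{proof}See the Appendix.\end{proof}

These $M$ include correctly specified and strongly identified models that are arbitrarily far from $\N_1$. The power envelope of similar tests thus falls to $\alpha$ at every other stationary point. A test that rejects those points must be conservative somewhere.

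\section{Double robust minimizer test}

\subsection{DRM test}

Write $\sigma_j=\sigma_j(Z)$ and $\lambda_j=\sigma_j^2$. Let $v_j$ be corresponding orthonormal eigenvectors of $Z'Z$ and $\hat b_j=\Sigma^{-1/2}v_j$. The $\lambda_j$ are the roots of $|\lambda\Sigma-T\hat\Pi'\Omega^{-1}\hat\Pi|=0$. The smallest is the $J$-statistic, and $\hat b_1$ is proportional to $b(\hat\theta)$, with $\hat\theta$ the continuous updating estimator (CUE).

Fix $\alpha\in(0,1)$ and let $c_\nu$ be the $1-\alpha$ quantile of $\chi^2(\nu)$. For $j=1,\ldots,q+1$, define
\begin{equation}\label{gap}
G_j=\min_\gamma\sum_{i=1}^j(\sigma_i-\gamma)^2,\qquad \nu_j=jq-\tfrac12(j-1)(j-2).
\end{equation}
Thus $G_2=\frac12(\sigma_2-\sigma_1)^2$, $\nu_1=q$ and $\nu_2=2q$, and both sequences are nondecreasing. For $0<c<G_2$ and $j=2,\ldots,p$, let $\tau_j(c)$ be the solution in $(0,1)$ of
\begin{equation}\label{tau}
\frac{\tau}{(1+\tau)^2}=\frac{c\,(\lambda_1+\lambda_j-c)}{(\lambda_j-\lambda_1)^2}.
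\end{equation}
It exists because the right side is positive and is below $\frac14$, the latter being equivalent to $[(\sigma_j-\sigma_1)^2-2c][(\sigma_j+\sigma_1)^2-2c]>0$.

\paragraph{Definition 1.} \textit{The DRM test rejects H$_0$ when both of the following hold:}
\begin{enumerate}
\item[(i)] \textit{$G_j>c_{\nu_j}$ for $j=2,\ldots,q+1$.}
\item[(ii)] \textit{$K'SK$ is not positive semi-definite, where $S=\sum_{j=2}^p\tau_j(c_q)\,\hat b_j\hat b_j'-\hat b_1\hat b_1'$.}
\end{enumerate}

For one restriction at the 5\% level, condition (i) is $\sqrt{\lambda_2}-\sqrt{\lambda_1}>\sqrt{2c_2}\approx3.46$, whatever $k$ and $m$ are. Condition (ii) is a closed form substitute for $LR>c_q$, where $LR=\min_{A\in\N_1}\|Z-A\|^2$ is the likelihood ratio statistic for H$_0$.

\subsection{Size of the DRM test}

We start with a general result. Near a point $a$, a smooth submanifold of $\mathbb R^n$ consists of the points $a+y+\frac12\mathrm{II}(y,y)+O(\|y\|^3)$, where $y$ is a tangent vector and the bilinear map $\mathrm{II}$ takes values in the normal space. The \emph{mean curvature} at $a$ is the normal vector $\sum_i\mathrm{II}(y_i,y_i)$, with $y_i$ an orthonormal basis of the tangent space. A submanifold on which it vanishes is called minimal.

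\paragraph{Theorem 1:} \textit{Let $\N_1\supset\cdots\supset\N_s$ be nonempty closed subsets of $\mathbb R^n$ and let $1\le\nu_1\le\cdots\le\nu_s$ be integers. Let $d_j(z)$ be the distance from $z$ to $\N_j$, and $d_{s+1}=\infty$. Suppose that for almost every $z$:}
\begin{enumerate}
\item[(M)] \textit{Whenever $d_j(z)<d_{j+1}(z)$, some point $a$ of $\N_j$ nearest to $z$ lies on a smooth submanifold (without boundary) of codimension $\nu_j$ that is contained in $\N_j$ and has zero mean curvature at $a$.}
\end{enumerate}
\textit{Then, for every $\mu\in\N_1$ and $Z\sim N(\mu,I_n)$,}
\begin{equation}\label{main}
\Pr\left[d_j(Z)^2>c_{\nu_j}\text{ for all }j=1,\ldots,s\right]\le\alpha .
\end{equation}

\begin{proof}See the Appendix.\end{proof}

Theorem 1 shows that the largest of the $s$ chi-squared $p$-values is a valid $p$-value. This is not the intersection-union principle of Berger (1982), since the $j$-th test by itself need not have level $\alpha$ on $\N_j\setminus\N_{j+1}$. It is related to the adaptive degrees of freedom of Cox and Shi (2023), whose hypotheses are convex polyhedra.

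For the intuition, view $Z$ as the endpoint of a Brownian motion started at $\mu$. Its distance to $\N_1$ grows no faster than the distance to a linear space of codimension $\nu_1$, until the nearest point reaches the edge $\N_2$. From then on we follow the distance to the edge. Whenever this switch occurs, the larger critical value compensates for the extra degrees of freedom.

For the pseudo-true value, the edges are
\begin{equation}\label{strata}
\N_j=\{A\in\N_1:\dim V(A)\ge j\},\qquad j=1,\ldots,q+1.
\end{equation}

\paragraph{Theorem 2:} \textit{Let Assumption 1 hold. The sets (\ref{strata}), with the $\nu_j$ in (\ref{gap}), satisfy the conditions of Theorem 1, and the DRM test rejects only on the event in (\ref{main}). For all $k>m\ge q\ge1$ and $\alpha\in(0,1)$,}
\[
\sup_{M\in\N_1}\Pr[\text{DRM rejects H}_0]=\alpha .
\]

\begin{proof}See the Appendix.\end{proof}

For $q=1$, neither condition (i) nor $S$ depends on the restriction. We can therefore invert the test for all coefficients from one eigendecomposition.

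\paragraph{Corollary 1.} \textit{Let $q=1$ and define}
\[
CS_i=\begin{cases}\{r:S_{00}r^2+2S_{0i}r+S_{ii}\ge0\}&\text{if }G_2>c_2,\\ \mathbb R&\text{otherwise.}\end{cases}
\]
\textit{Under Assumption 1, $\Pr[\theta_i^*\in CS_i]\ge1-\alpha$ for every $\Pi$ and every pseudo-true value $\theta^*$.}\medskip

Almost surely, $CS_i$ contains the CUE and is a bounded interval, the complement of one, or the real line, as in Fieller (1954). It is bounded exactly when $G_2>c_2$ and $S_{00}<0$, that is, when the DRM test rejects the absence of a structural interpretation.

\subsection{Can the gap condition be dropped?}

The power enhancement rule of KZ rejects a value of $\theta$ when the DRLM statistic is significant there or at some point between it and the CUE.

\paragraph{Proposition 2.} \textit{Let Assumption 1 hold, with $m=1$ and any $k\ge2$.}

\noindent\textbf{a.} \textit{With critical value $c_1$, both the likelihood ratio test and the power enhanced DRLM test have size at least $\frac12(\alpha+e^{-c_1/2})$. For $\alpha=0.05$ this exceeds $0.098$.}

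\noindent\textbf{b.} \textit{If condition (i) is replaced by $G_2>g$, with $g\ge c_1$, the size is at least $\frac12e^{-g/2}$.}\medskip

\begin{proof}See the Appendix.\end{proof}

The $\chi^2(q)$ bound is thus false for the minimizer, and the threshold $c_2=-2\log\alpha$ cannot be lowered by more than $2\log2$.

\section{Power}

Call the pseudo-true value \emph{well identified} along a sequence $M_n$ when $\sigma_2(M_n)-\sigma_1(M_n)\to\infty$, at any rate. Under correct specification, $\sigma_1(M_n)=0$, and this amounts to strong identification. Let $d_1(M)$ be the distance from $M$ to $\N_1$ and let
\[
PE(\delta)=\Pr[\chi^2(q,\delta^2)>c_q],\qquad PE(\infty)=1,
\]
where $\delta^2$ is the non-centrality parameter.

\paragraph{Theorem 3:} \textit{Let Assumption 1 hold, with $k$, $m$ and $q$ fixed. The space $L$ may depend on $n$.}

\noindent\textbf{a.} \textit{If the pseudo-true value is well identified along $M_n$ and $d_1(M_n)\to\delta\in[0,\infty]$, the rejection probability of the DRM test converges to $PE(\delta)$.}

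\noindent\textbf{b.} \textit{Let the pseudo-true value be well identified along $M_n\in\N_1$ and let $0<\delta<\infty$. There are $q$-dimensional spaces $\mathcal H_n$ of matrices such that $d_1(M_n+H)\to\delta$ uniformly on the sphere $\{H\in\mathcal H_n:\|H\|=\delta\}$. No level $\alpha$ test has average power above $PE(\delta)$ over these alternatives $M_n+H$.}

\noindent\textbf{c.} \textit{For $q=1$ and any sequence $M_n$, the power of the DRM test converges to one if $d_1(M_n)\to\infty$. Otherwise no sequence of level $\alpha$ tests has power converging to one.}\medskip

\begin{proof}See the Appendix.\end{proof}

Parts a and b show that $PE$ is the local power envelope and that the DRM test attains it. For $q=1$ the sphere consists of two points, as in the two-sided envelope of Andrews et al.\ (2006). The $m-q$ unrestricted parameters cost no degrees of freedom. Part c needs no identification condition, and by Proposition 1 no similar test has this property.

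\section{Estimated covariance matrices and many moments}

We next drop normality and replace $\Sigma$ and $\Omega$ by estimators. The distribution of the data, including $\Pi$, $\Sigma$ and $\Omega$, may change with $T$, and so may $K$.

\paragraph{Assumption 2.} \textit{With $k$, $m$ and $q$ fixed, $\mathrm{vec}(Z-M)\to_dN(0,I_{kp})$ and $\epsilon_T(1+\sigma_1(M))\to_p0$, where}
\[
\epsilon_T=\|\hat\Omega^{-1/2}\Omega^{1/2}-I_k\|+\|\Sigma^{1/2}\hat\Sigma^{-1/2}-I_p\| .
\]

Assumption 2 does not restrict the identification strength. When $\epsilon_T=O_p(T^{-1/2})$, its second part holds if $\min Q\to0$, however slowly. This includes the local misspecification, $\min Q=O(T^{-1})$, under which KZ derive their limits.

\paragraph{Theorem 4:} \textit{Under Assumption 2 and H$_0$, the DRM test computed from $\hat\Sigma$ and $\hat\Omega$ satisfies $\limsup_{T\to\infty}\Pr[\text{DRM rejects H}_0]\le\alpha$.}\medskip

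\begin{proof}See the Appendix.\end{proof}

Theorem 2 holds for every $k$, but Theorem 3 keeps $k$ fixed. When $k$ is large, a shift of the roots gives the corresponding result. Let $\tilde M=(M'M+\frac k2I_p)^{1/2}$, a $p\times p$ matrix with $V(\tilde M)=V(M)$.

\paragraph{Theorem 5:} \textit{Let Assumption 1 hold, with $k\to\infty$ and $m$ and $q$ fixed. Compute the DRM test with each $\lambda_j$ replaced by $\lambda_j-k/2$, and accept if $\lambda_1\le k/2$. Along any sequence that satisfies H$_0$, the limit superior of the rejection probability is at most $\alpha$. Theorem 3a holds for this test with $\tilde M$ in place of $M$.}\medskip

\begin{proof}See the Appendix.\end{proof}

The gap of $\tilde M$ diverges if and only if $(\sigma_2(M)^2-\sigma_1(M)^2)/(k+\sigma_2(M)^2)^{1/2}\to\infty$. Under correct specification this reduces to $\sigma_2(M)^2/\sqrt k\to\infty$, the familiar threshold for many weak instruments, see Mikusheva and Sun (2022).

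\section{Applications}

The outcome of the DRM test can often be read from statistics that are already reported. Let $AR_0=\min\{\|Zv\|^2:v\in L,\|v\|=1\}$ be the subset Anderson-Rubin statistic, and recall that $J=\lambda_1$.

\paragraph{Corollary 2.} \textit{The DRM test accepts if $AR_0-J\le c_q$. It rejects if condition (i) holds and $AR_0-J>c_q+\sqrt{2c_qJ}$. For $q=1$, it rejects if $\sqrt{AR_0}-\sqrt J>\sqrt{2c_2}$.}\medskip

\begin{proof}See the Appendix.\end{proof}

For the hypothesis of no structural interpretation, $AR_0$ is the rank statistic $IS$ of KZ. Table 1 applies Corollary 2 to the values they report, maintaining Assumption 2.

\begin{center}
Table 1: 5\% DRM tests of no structural interpretation\\[4pt]
\begin{tabular}{lrrrcl}\hline
 & $IS$ & $J$ & $IS-J$ & $\sqrt{IS}-\sqrt J$ & Outcome\\\hline
Leverage factor & 31.97 & 28.42 & 3.55 & 0.32 & accept\\
Market and equity-capital ratio & 35.88 & 35.32 & 0.56 & 0.05 & accept\\
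Market and SMB & 128.35 & 59.34 & 69.01 & 3.63 & reject\\
Return on education & 21.03 & 2.99 & 18.04 & 2.86 & depends on $\lambda_2$\\\hline
\end{tabular}
\end{center}

The 95\% confidence sets for the risk premia are therefore unbounded in the first two models. They are bounded intervals in the third, despite its large $J$-statistic. For the return on education, the set is bounded exactly when $\lambda_2$, which KZ do not report, exceeds about 26.9.

\section{Conclusions}

In homoskedastic linear GMM, any subset of the pseudo-true value can be tested with chi-squared critical values, at the correct size, under arbitrary identification strength and misspecification. The test rejects spurious stationary points and loses no local power when the pseudo-true value is well identified.

The results have limits. The test is conservative when the two smallest roots are close, and we do not claim that it is optimal there. The proof of minimality uses linear moments and the Kronecker covariance structure. With estimated covariance matrices, misspecification that stays fixed as $T$ grows is not covered. Theorem 1 itself uses none of the GMM structure and applies to any hypothesis that satisfies (M).

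\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Agterberg, J. (2023). Statistical inference for linear functions of eigenvectors with small eigengaps. arXiv:2308.02480.

Anderson, T.W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics} 20.

Andrews, D.W.K., M.J. Moreira and J.H. Stock (2006). Optimal two-sided invariant similar tests for instrumental variables regression. \emph{Econometrica} 74.

Andrews, I. and A. Mikusheva (2016). A geometric approach to nonlinear econometric models. \emph{Econometrica} 84.

Berger, R.L. (1982). Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics} 24.

Cox, G. and X. Shi (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \emph{Review of Economic Studies} 90.

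Das Gupta, S. and M.D. Perlman (1974). Power of the noncentral $F$-test: effect of additional variates on Hotelling's $T^2$-test. \emph{Journal of the American Statistical Association} 69.

Davis, C. and W.M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis} 7.

Ding, R. and L. Yap (2026). IV inference robust to weak identification and treatment effect heterogeneity. arXiv:2612.42488.

Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Annals of Statistics} 37.

Fieller, E.C. (1954). Some problems in interval estimation. \emph{Journal of the Royal Statistical Society B} 16.

Guggenberger, P., F. Kleibergen and S. Mavroeidis (2019). A more powerful subvector Anderson Rubin test in linear instrumental variables regression. \emph{Quantitative Economics} 10.

Guggenberger, P., F. Kleibergen, S. Mavroeidis and L. Chen (2012). On the asymptotic sizes of subset Anderson-Rubin and Lagrange multiplier tests in linear instrumental variables regression. \emph{Econometrica} 80.

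Hall, A.R. and A. Inoue (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. \emph{Journal of Econometrics} 114.

Hansen, B.E. and S. Lee (2021). Inference for iterated GMM under misspecification. \emph{Econometrica} 89.

Hansen, L.P., J. Heaton and A. Yaron (1996). Finite-sample properties of some alternative GMM estimators. \emph{Journal of Business and Economic Statistics} 14.

Heintze, E. and H. Karcher (1978). A general comparison theorem with applications to volume estimates for submanifolds. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure} 11.

Hsiang, W.-Y. and H.B. Lawson (1971). Minimal submanifolds of low cohomogeneity. \emph{Journal of Differential Geometry} 5.

Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. \emph{Econometrica} 73.

Kleibergen, F. (2021). Efficient size correct subset inference in homoskedastic linear instrumental variables regression. \emph{Journal of Econometrics} 221.

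Kleibergen, F. and Z. Zhan (2021). Double robust inference for continuous updating GMM. arXiv:2105.08345. We refer to the preprint; a revision appeared in \emph{Quantitative Economics} (2025).

Kleibergen, F. and Z. Zhan (2026). Testing for identification in potentially misspecified linear GMM. Working paper.

Kozhasov, K. (2021). On minimality of determinantal varieties. \emph{Linear Algebra and its Applications} 626.

Londschien, M. and P. B\"uhlmann (2024). Weak-instrument-robust subvector inference in instrumental variables regression. arXiv:2407.15256.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. \emph{Quarterly Journal of Mathematics} 11.

Moreira, M.J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71.

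Thompson, J. (2016). Brownian motion and the distance to a submanifold. \emph{Potential Analysis} 45.

Vestre, A. (2026). Inference on the TSLS estimand with weak instruments and treatment effect heterogeneity. arXiv:2606.07871.\par}

\appendix
\section{Appendix: Lemmas and Proofs}

We use the inequality of Mirsky (1960): $\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|^2$ for all $k\times p$ matrices $A$ and $B$.

\subsection{Lemmas}

For $\xi\sim N(0,I_\nu)$, $t>0$ and $y\in\mathbb R^\nu$, define
\[
\psi_\nu(t,\|y\|^2)=\Pr[\|y+\sqrt t\,\xi\|^2>c_\nu].
\]
The function $\psi_\nu(t,x)$ is a non-central chi-squared tail probability, so it is smooth for $t>0$, $x\ge0$ and nondecreasing in $x$. The heat equation in $y$ gives
\begin{equation}\label{heat}
\partial_t\psi_\nu=\nu\,\partial_x\psi_\nu+2x\,\partial_x^2\psi_\nu .
\end{equation}
The case $t=1$ of the next lemma is classical, see Das Gupta and Perlman (1974).

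\paragraph{Lemma 1.} \textit{If $\nu'>\nu$, then $\psi_{\nu'}(t,x)\le\psi_\nu(t,x)$ for all $0<t\le1$ and $x\ge0$.}\medskip

\begin{proof}
Let $f$ and $\tilde f$ be the densities of $\chi^2(\nu)/c_\nu$ and $\chi^2(\nu')/c_{\nu'}$, and let $\eta(y)=\int_y^\infty(f-\tilde f)$. Then $\eta(0)=\eta(1)=\eta(\infty)=0$. The ratio $\tilde f/f$ is proportional to $y^{(\nu'-\nu)/2}e^{-(c_{\nu'}-c_\nu)y/2}$, which is strictly log-concave and vanishes at $0$ and $\infty$. Hence $\eta$ first decreases, then increases, and then decreases. Its only zero in $(0,\infty)$ is therefore $1$, and it is positive beyond. At $y=1/t$ this gives the claim for $x=0$.

For $x>0$, test $X\sim N(0,tI_{\nu'})$ against the mixture of $N(\mu,tI_{\nu'})$ with $\mu$ uniform on the sphere of radius $\sqrt x$ in the first $\nu$ coordinates. The likelihood ratio increases with $X_1^2+\cdots+X_\nu^2$. By the Neyman-Pearson lemma, rejecting when this sum exceeds $c_\nu$ is most powerful at level $\psi_\nu(t,0)$. The test $\|X\|^2>c_{\nu'}$ has no larger level, so it has no larger power. The two powers are $\psi_\nu(t,x)$ and $\psi_{\nu'}(t,x)$.
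\end{proof}

\paragraph{Lemma 2.} \textit{Consider the sets (\ref{strata}).}

\noindent\textbf{a.} \textit{They are closed and nonempty. For every $Z$, $d_j(Z)^2\ge G_j$, with equality for $j=q+1$.}

\noindent\textbf{b.} \textit{Condition (M) holds at every $Z$ with distinct positive singular values.}\medskip

\begin{proof}
\textbf{a.} The sets contain $0$. They are closed because, if $A_n\to A$, limits of orthonormal vectors in $V(A_n)$ lie in $V(A)$. By Mirsky's inequality,
\begin{equation}\label{mir}
\dim V(A)\ge j\quad\text{implies}\quad\|Z-A\|^2\ge G_j .
\end{equation}
Every subspace of dimension $q+1$ meets $L$ nontrivially. Replacing $\sigma_1,\ldots,\sigma_{q+1}$ by their mean in the singular value decomposition of $Z$ thus gives a point of $\N_{q+1}$ at squared distance $G_{q+1}$.

\textbf{b.} Let $d_j(Z)<d_{j+1}(Z)$.

\emph{Step 1: some nearest point $A\in\N_j$ has $\dim V(A)=j$ and $\gamma=\sigma_1(A)>0$.} For $j=q+1$, take the point from part a. For $j\le q$, a nearest point is not in $\N_{j+1}$, so $\dim V(A)=j$. Suppose that $\gamma=0$. Let the columns of $Y$ be an orthonormal basis of $V(A)=\ker A$ and let $N=Z-A$.

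For any $k\times k$ matrix $B$ and small $|\epsilon|$, we have $(I+\epsilon B)A\in\N_j$. The first order condition for a nearest point gives $NA'=0$, so $N=NYY'$. Next, let $U:k\times j$ have orthonormal columns that are orthogonal to the range of $A$, which is possible since $k\ge p$. Then $A+\epsilon UY'\in\N_j$ for small $|\epsilon|$, so $\tr(U'NY)=0$. Changing the sign of one column of $U$ shows that each diagonal element of $U'NY$ is zero. That column can be any unit vector orthogonal to the range of $A$, so the columns of $NY$ lie in this range. So do the columns of $Z=A+NYY'$, which contradicts $\mathrm{rank}\,Z=p$.

\emph{Step 2: the submanifold.} Choose orthonormal bases in which
\[
A=\begin{pmatrix}\gamma I_j&0\\0&C\end{pmatrix},\qquad P=C'C-\gamma^2I\ \text{ is positive definite}.
\]
Blocks of size zero are omitted. Since $V(A)$ meets $L$ nontrivially, $L+V(A)$ is contained in a space $L^+$ of dimension $p-q+j-1$. We can write $L^+=\{(x_1',x_2')':\Gamma'x_2=0\}$, with $\Gamma:(p-j)\times(q-j+1)$ of full column rank. Every $j$-dimensional subspace of $L^+$ meets $L$ nontrivially.

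For $B$ near $A$, the invariant subspace of $B'B$ for its $j$ smallest eigenvalues is the range of $\binom{I_j}{X}$, where $X=X(B)$ is smooth and $X(A)=0$. Put $Y=\binom{I_j}{X}(I_j+X'X)^{-1/2}$ and
\[
F(B)=\big([Y'B'BY]_0,\ \Gamma'X\big),
\]
where $[\cdot]_0$ is the traceless part of a symmetric matrix. If $F(B)=0$, the $j$ smallest eigenvalues coincide and $V(B)\subset L^+$, so $B\in\N_j$.

With $W=B'B$, invariance of the subspace means $W_{21}+W_{22}X=X(W_{11}+W_{12}X)$. Differentiating at $A$ in the direction $H$ gives
\[
dF(H)=\big(\gamma[H_{11}+H_{11}']_0,\ -\Gamma'P^{-1}(\gamma H_{12}'+C'H_{21})\big).
\]
This map is onto because $\gamma>0$. Near $A$, the set $\mathcal S=\{F=0\}$ is therefore a smooth submanifold of codimension $\frac12j(j+1)-1+j(q-j+1)=\nu_j$.

\emph{Step 3: its mean curvature.} For an orthogonal $j\times j$ matrix $O$, the map $B\mapsto\mathrm{diag}(O,I)\,B\,\mathrm{diag}(O',I)$ is a linear isometry that fixes $A$. It changes $F=(F_1,F_2)$ into $(OF_1O',F_2O')$, so it preserves $\mathcal S$. It thus fixes the mean curvature vector $H^*$ of $\mathcal S$ at $A$. Consequently $dF(H^*)=(D_1,D_2)$ satisfies $D_1=OD_1O'$ and $D_2=D_2O'$ for all $O$. The first identity makes the traceless matrix $D_1$ scalar, hence zero. The second, with $O=-I_j$, gives $D_2=0$. So $H^*$ is tangent as well as normal, and $H^*=0$.
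\end{proof}

The next lemma is a direction by direction analog of the $\sin2\theta$ theorem of Davis and Kahan (1970). For a unit vector $v$, write $w_j=(v_j'v)^2$. For $0<c<G_2$, define the sets of unit vectors
\[
\mathcal C_c=\{v:v\in V(A)\text{ for some $A$ with }\|Z-A\|^2\le c\},\qquad
\mathcal E_c=\Big\{v:\sum_{j\ge2}\frac{w_j}{\tau_j(c)}\le w_1\Big\}.
\]

\paragraph{Lemma 3.} \textbf{a.} \textit{$\mathcal C_c\subset\mathcal E_c$.}

\noindent\textbf{b.} \textit{If $\sigma_1>0$ and $c^+=c(1+2c/G_2)<G_2$, then $\mathcal E_c\subset\mathcal C_{c^+}$.}

\noindent\textbf{c.} \textit{$\{v:\|Zv\|^2-\lambda_1\le c\}\subset\mathcal E_c\subset\{v:\|Zv\|^2-\lambda_1\le c+\sqrt{2c\lambda_1}\}$.}\medskip

\begin{proof}
We take $\sigma_1>0$. Parts a and c extend to $\sigma_1=0$ by continuity of $\tau_j$ in $(\sigma_1,c)$.

\emph{Step 1: the distance to stationarity.} Let $\ell(v)$ be the minimum of $\|Z-A\|^2$ over all $A$ for which $v$ is an eigenvector of $A'A$. Since $k\ge p$, these are the $A$ with $Av\in\mathbb Ru$ and $A'u\in\mathbb Rv$ for some unit vector $u$. For given $u$ they form a linear space, at squared distance $\|Zv\|^2+\|Z'u\|^2-2(u'Zv)^2$ from $Z$. Hence
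\[
\ell(v)=\|Zv\|^2-\kappa,
\]
where $-\kappa$ is the only negative eigenvalue of $Z(I-2vv')Z'$. It is also an eigenvalue of $(I-2vv')Z'Z$, so $2v'Z'Z(Z'Z+\kappa I)^{-1}v=1$. In other words, $\kappa$ is the zero of the strictly decreasing function
\[
\Phi(x)=\sum_{j=1}^pw_j\frac{\lambda_j-x}{\lambda_j+x},\qquad x>0 .
\]

\emph{Step 2: part c.} For $j\ge2$, put $\tau_j=\tau_j(c)$ and
\[
\rho_j=w_j\frac{1+\tau_j}{\tau_j},\qquad\kappa_j=\frac{\lambda_1+\tau_j\lambda_j}{1+\tau_j}-c,\qquad\bar\kappa_j=\frac{\tau_j\lambda_1+\lambda_j}{1+\tau_j}-c .
\]
Then $v\in\mathcal E_c$ if and only if $\sum\rho_j\le1$. By (\ref{tau}), $\kappa_j\bar\kappa_j=\lambda_1\lambda_j$, while $\kappa_j+\bar\kappa_j=\lambda_1+\lambda_j-2c>0$ and $\kappa_j<\bar\kappa_j$. Thus $\bar\kappa_j>\sigma_1\sigma_j>\lambda_1$ and $(\kappa_j-\lambda_1)(\bar\kappa_j-\lambda_1)=2c\lambda_1$.

It follows that $e_j=\kappa_j-\lambda_1$ is the smaller of two positive numbers with product $2c\lambda_1$ and sum $\lambda_j-\lambda_1-2c$. Hence $0<e_j\le\sqrt{2c\lambda_1}$, and $e_j$ is nonincreasing in $j$. Part c now follows from
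\begin{equation}\label{ar}
\|Zv\|^2-\lambda_1=\sum_{j\ge2}w_j(\lambda_j-\lambda_1)=\sum_{j\ge2}\rho_j(e_j+c).
\end{equation}

\emph{Step 3: $\ell(v)\ge c$ when $\sum\rho_j=1$.} In this case $w_1=\sum\rho_j/(1+\tau_j)$ and $w_j=\rho_j\tau_j/(1+\tau_j)$, so
\[
\Phi(x)=\sum_{j\ge2}\frac{\rho_j}{1+\tau_j}\left(\frac{\lambda_1-x}{\lambda_1+x}+\tau_j\frac{\lambda_j-x}{\lambda_j+x}\right)
=\frac1{\lambda_1+x}\sum_{j\ge2}\rho_j(\kappa_j-x)\frac{\bar\kappa_j+x}{\lambda_j+x}.
\]
Take $x=\|Zv\|^2-c$, which equals $\sum\rho_j\kappa_j>0$ by (\ref{ar}). The numbers $\kappa_j-x$ are nonincreasing in $j$ and have $\rho$-weighted mean zero. The numbers $(\bar\kappa_j+x)/(\lambda_j+x)=1-(e_j+2c)/(\lambda_j+x)$ are nondecreasing in $j$. Chebyshev's sum inequality gives $\Phi(x)\le0$. Hence $\kappa\le x$ and $\ell(v)\ge c$.

\emph{Step 4: part a.} By (\ref{mir}), $V(A)$ is a line at every point of the ball $\|Z-A\|^2\le c$, so it depends continuously on $A$ there. Take $c<c'<G_2$ and evaluate $\sum\rho_j$, computed with $c'$, at a unit vector $v\in V(A)$. This is a continuous function on the ball that vanishes at $A=Z$. By Step 3 it never equals one, since $\ell(v)\le c<c'$. It therefore stays below one, so $\mathcal C_c\subset\mathcal E_{c'}$. Let $c'\downarrow c$.

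\emph{Step 5: part b.} We have $\Phi(\lambda_1)\ge0$ and $|\Phi'(x)|\le1/(2x)$, so $\kappa\ge\lambda_1+2\lambda_1\Phi(\lambda_1)$. By (\ref{tau}), $\tau_j\le4c/(\sigma_j-\sigma_1)^2\le2c/G_2$. For $v\in\mathcal E_c$, using (\ref{tau}) once more,
\[
\ell(v)\le\sum_{j\ge2}w_j\frac{(\lambda_j-\lambda_1)^2}{\lambda_j+\lambda_1}\le c\sum_{j\ge2}\rho_j(1+\tau_j)\le c^+ .
\]
So $v$ is an eigenvector of $A'A$ for some $A$ with $\|Z-A\|^2\le c^+$. By part a, a unit vector $\tilde v\in V(A)$ lies in $\mathcal E_{c^+}$. Because every $\tau_j$ is below one, both $(v_1'v)^2$ and $(v_1'\tilde v)^2$ exceed $\frac12$. The eigenvectors $v$ and $\tilde v$ are thus not orthogonal, and $v\in V(A)$.
\end{proof}

\subsection{Proof of Proposition 1}

Write $M=suv'+M_0$, with unit vectors $u$ and $v\in L$, $M_0v=0$ and $u'M_0=0$. If $M_0$ has rank $m$, then $xuv'+M_0\in\N_1$ for all small $|x|$. The rejection probability is real analytic in $x$, so it equals $\alpha$ for all $x$, including $x=s$. Any other $M_0$ is a limit of such matrices of rank $m$, and the rejection probability is continuous.

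\subsection{Proof of Theorem 1}

With $\xi\sim N(0,I_n)$, define
\[
\Psi(t,z)=\min_j\psi_{\nu_j}(t,d_j(z)^2),\qquad g(r)=\mathbb E\,\Psi(1-r,\mu+\sqrt r\,\xi),\quad0\le r<1 .
\]
The function $g$ is continuous and $g(0)\le\psi_{\nu_1}(1,0)=\alpha$. As $r\uparrow1$, the integrand converges to one on the event in (\ref{main}), with $Z=\mu+\xi$. By Fatou's lemma, it suffices to show that $g$ is nonincreasing.

Fix $r\in(0,1)$ and $t=1-r$. For $0<h\le t/2$,
\[
g(r+h)-g(r)=\mathbb E\,D_h(\mu+\sqrt r\,\xi),\qquad D_h(z)=\mathbb E\,\Psi(t-h,z+\sqrt h\,\xi)-\Psi(t,z).
\]
Given $z$, let $j$ be the largest index that attains the minimum in $\Psi(t,z)$, and write $\psi=\psi_{\nu_j}$. Then $d_j(z)<d_{j+1}(z)$, since otherwise $j+1$ would also attain the minimum, by Lemma 1.

\emph{A uniform bound.} Let $a\in\N_j$ be nearest to $z$. Then $\Psi(t',z')\le\psi(t',\|z'-a\|^2)$, with equality at $(t,z)$. Because it comes from the Gaussian convolution of an indicator, the even function $y\mapsto\psi(t',y^2)$ has a bounded second derivative and a bounded derivative in $t'$, uniformly over $t'\in[t/2,t]$. The same then holds for the radial function $z'\mapsto\psi(t',\|z'-a\|^2)$. Taylor's theorem gives $D_h(z)\le Ch$, with $C$ independent of $z$ and $h$.

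\emph{A pointwise bound.} Let (M) hold at $z$, with point $a$ and submanifold $\mathcal S$. The vector $z-a$ is normal to $\mathcal S$ at $a$. Split $y\in\mathbb R^n$ into its tangent and normal parts $y_T$ and $y_N$. Comparing $z+y$ with the point $a+y_T+\frac12\mathrm{II}(y_T,y_T)+O(\|y\|^3)$ of $\mathcal S\subset\N_j$ gives, for small $y$ and $x=\|z-a\|^2$,
\[
d_j(z+y)^2\le x+\Delta(y)+O(\|y\|^3),\qquad\Delta(y)=2\langle z-a,y\rangle+\|y_N\|^2-\langle z-a,\mathrm{II}(y_T,y_T)\rangle .
\]
Since $\psi$ is smooth and nondecreasing in its second argument,
\[
\Psi(t-h,z+y)-\Psi(t,z)\le-h\,\partial_t\psi+\Delta(y)\,\partial_x\psi+2\langle z-a,y\rangle^2\,\partial_x^2\psi+C_z(h^2+h\|y\|+\|y\|^3),
\]
with derivatives evaluated at $(t,x)$. As $\Psi$ is bounded, this holds for all $y$ once $C_z$ is large enough. Put $y=\sqrt h\,\xi$. The mean curvature is zero, so $\mathbb E\,\mathrm{II}(y_T,y_T)=0$ and $\mathbb E\,\Delta(y)=h\nu_j$. By (\ref{heat}),
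\[
D_h(z)\le h\,(-\partial_t\psi+\nu_j\partial_x\psi+2x\,\partial_x^2\psi)+O(h^{3/2})=O(h^{3/2}).
\]

Condition (M) holds almost surely at $\mu+\sqrt r\,\xi$. The two bounds and the reverse Fatou lemma give $\limsup_{h\downarrow0}(g(r+h)-g(r))/h\le0$ for every $r\in(0,1)$. A continuous function with this property is nonincreasing.

\subsection{Proof of Theorem 2}

Lemma 2 verifies the conditions of Theorem 1. Suppose that condition (i) holds. Then $d_j(Z)^2\ge G_j>c_{\nu_j}$ for $j\ge2$, and $G_2>c_q$.

The elements of $\mathcal E_{c_q}$ are the normalized multiples of $v_1+\sum_{j\ge2}\sqrt{\tau_j}\,y_jv_j$ with $\sum y_j^2\le1$. So $L$ meets $\mathcal E_{c_q}$ exactly when $K'\hat b_1$ lies in the ellipsoid $\{\sum_{j\geq2}\sqrt{\tau_j}\,y_jK'\hat b_j:\sum y_j^2\le1\}$. In terms of its support function, this means that $(a'K'\hat b_1)^2\le\sum_{j\geq2}\tau_j(a'K'\hat b_j)^2$ for all $a\in\mathbb R^q$. Condition (ii) is therefore equivalent to $L\cap\mathcal E_{c_q}=\emptyset$.

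Likewise, $LR>c$ is equivalent to $L\cap\mathcal C_c=\emptyset$. Lemma 3 thus gives
\begin{equation}\label{sandwich}
\text{(ii)}\ \Rightarrow\ LR>c_q,\qquad\quad\sigma_1>0\text{ and }\min(LR,G_2)>c_q(1+2c_q/G_2)\ \Rightarrow\ \text{(ii)} .
\end{equation}
As $LR=d_1(Z)^2$, the DRM test rejects only on the event in (\ref{main}), and its size is at most $\alpha$. Equality follows from Theorem 3a with $\delta=0$, whose proof below uses only (\ref{sandwich}) from this section.

\subsection{Proof of Proposition 2}

Rotate so that $L$ is spanned by $v=(1,0)'$, and let $W=Z'Z$. Then $W_{22}-W_{11}=(w_1-w_2)(\lambda_2-\lambda_1)$ and $W_{12}^2=w_1w_2(\lambda_2-\lambda_1)^2$. When $G_2>c_1$, it follows from (\ref{tau}) that $v\in\mathcal E_{c_1}$ if and only if $W_{11}<W_{22}$ and $W_{12}^2\le c_1(\tr W-c_1)$.

In this notation the DRLM statistic is $W_{12}^2/\tr W$. Its maximum over hypothesized values is $(\lambda_2-\lambda_1)^2/(4\tr W)$, reached where $w_1=w_2$. The CUE has $w_1=1$. If $W_{11}>W_{22}$, a maximizer therefore lies between the hypothesized value and the CUE.

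Take $M=\gamma\binom{I_2}{0}\in\N_1$ and let $\gamma\to\infty$. The variables $x=(E_{22}-E_{11})/\sqrt2$ and $y=(E_{12}+E_{21})/\sqrt2$ are independent standard normal, and almost surely
\[
(W_{22}-W_{11})/\gamma\to2\sqrt2\,x,\qquad W_{12}/\gamma\to\sqrt2\,y,\qquad W/\gamma^2\to I_2 .
\]
The DRLM statistic thus converges to $y^2$, while its maximum and $G_2$ both converge to $x^2+y^2$. For large $\gamma$, the enhanced DRLM test rejects on
\[
\{x>0,\ y^2>c_1\}\cup\{x<0,\ x^2+y^2>c_1\},
\]
and so does the likelihood ratio test, by Lemma 3a. This event has probability $\frac12(\alpha+e^{-c_1/2})$. The test in part b rejects for large $\gamma$ on $\{x<0,\ x^2+y^2>g\}$, which has probability $\frac12e^{-g/2}$. By continuity in $M$, both bounds remain valid if we only allow null models with a unique minimizer.

\subsection{Proof of Theorem 3}

We first show that $\N_1$ is nearly flat around a point $M\in\N_1$ with a large gap $g=\sigma_2(M)-\sigma_1(M)$. Specifically, there is a linear map $\Lambda_0$ into $\mathbb R^q$, with adjoint $\Lambda_0^*$ and $\Lambda_0\Lambda_0^*=I_q$, such that for each fixed $\rho>0$,
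\begin{equation}\label{flat}
\sup_{\|H\|\le\rho}\big|d_1(M+H)-\|\Lambda_0H\|\big|=O(1/g).
\end{equation}
The constants depend only on $\rho$, $k$ and $m$.

Choose bases with $M=\mathrm{diag}(\gamma,C)$, $\gamma=\sigma_1(M)$ and $C'C$ diagonal. Then $L=\{(x_1,x_2')':\Gamma'x_2=0\}$ for some $\Gamma:m\times q$ of rank $q$. Put $P=C'C-\gamma^2I$, $D=(C'C+\gamma^2I)^{1/2}$ and $s=\sigma_2(M)$. The spectral norms of $D^{-1}$, $D^{-1}C'$, $P^{-1}D$ and $CP^{-1}D$ are at most $1/s$, $1$, $1/g$ and $s/g$, respectively.

For $\|H\|\le2\rho$, split $A=M+H$ into its first column $A_1$ and the remaining columns $A_2$. Since $\sigma_1(A)=\gamma+O(1)$,
\[
A_2'A_1=\gamma H_{12}'+C'H_{21}+O(1),\qquad A_2'A_2-\sigma_1(A)^2I=P+\Delta,
\]
with $\Delta=C'H_{22}+H_{22}'C+O(\gamma+1)$. The norm bounds give $\Xi=D^{-1}\Delta P^{-1}D=O(1/g)$. So $P+\Delta=D(I+\Xi)D^{-1}P$ is invertible for large $g$, and $V(A)$ is spanned by $(1,x')'$, where
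\[
x=-(P+\Delta)^{-1}A_2'A_1=-P^{-1}D\,(\Lambda H+e(H)),\qquad\Lambda H=D^{-1}(\gamma H_{12}'+C'H_{21}).
\]
Here $\Lambda\Lambda^*=I_m$, and $e(H)=O(1/g)$ is continuous in $H$. Let the columns of $B$ be an orthonormal basis of the range of $DP^{-1}\Gamma$, and let $\Lambda_0=B'\Lambda$. Then
\[
M+H\in\N_1\quad\Leftrightarrow\quad\Lambda_0H+B'e(H)=0 .
\]

Now let $\|H\|\le\rho$. A point $M+\tilde H$ of $\N_1$ nearest to $M+H$ has $\|\tilde H\|\le2\rho$, so $\|H-\tilde H\|\ge\|\Lambda_0H\|-O(1/g)$. Conversely, put $H_y=H-\Lambda_0^*\Lambda_0H+\Lambda_0^*y$. For large $g$, Brouwer's theorem gives a solution $y=O(1/g)$ of $y=-B'e(H_y)$ in the ball $\|y\|\le\rho$. Then $M+H_y\in\N_1$ and $\|H-H_y\|\le\|\Lambda_0H\|+O(1/g)$. This proves (\ref{flat}).

\textbf{a.} By Mirsky's inequality, $G_j\ge G_2\to_p\infty$ for $j\ge2$. In view of (\ref{sandwich}), it suffices to find the limit of $LR$. If $\delta=\infty$, then $\sqrt{LR}\ge d_1(M_n)-\|E\|\to_p\infty$. If $\delta<\infty$, write $M_n=M_n^0+H_n$, with $M_n^0$ a nearest point of $\N_1$. The $H_n$ are bounded, so the gap of $M_n^0$ diverges. Applying (\ref{flat}) at $M_n^0$ gives $\|\Lambda_0H_n\|\to\delta$ and $\sqrt{LR}=\|\Lambda_0H_n+\Lambda_0E\|+o_p(1)$. Since $\Lambda_0E\sim N(0,I_q)$, we obtain $LR\to_d\chi^2(q,\delta^2)$.

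\textbf{b.} Let $\mathcal H_n$ be the range of $\Lambda_0^*$ at $M_n$. The first claim follows from (\ref{flat}). The likelihood ratio of the uniform mixture over the sphere against $M_n$ increases with $\|\Lambda_0(Z-M_n)\|$. By the Neyman-Pearson lemma, the average power is at most $PE(\delta)$.

\textbf{c.} For $q=1$, Lemma 2a gives $(\sigma_2(M)-\sigma_1(M))/\sqrt2=d_2(M)\ge d_1(M)$. So part a applies when $d_1(M_n)\to\infty$. Otherwise, a subsequence of $M_n$ stays within bounded distance of points of $\N_1$. The Neyman-Pearson lemma for two normal means then bounds the power away from one.

\subsection{Proof of Theorem 4}

Put $B_1=\hat\Omega^{-1/2}\Omega^{1/2}$ and $B_2=\Sigma^{1/2}\hat\Sigma^{-1/2}$. The feasible test is the DRM test for the matrix $\hat Z=B_1ZB_2$ and the space $\hat L=B_2^{-1}L$. Let $\hat d_j$ be the distance from $\hat Z$ to the set (\ref{strata}) defined with $\hat L$. We work on the event $\epsilon=\epsilon_T\le\frac12$, whose probability tends to one.

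Let $A\in\N_j$ be nearest to $Z$. Write $A=\gamma UY'+A_0$, where $\gamma=\sigma_1(A)$, the matrices $U$ and $Y$ have orthonormal columns, $Y$ spans $V(A)$, $A_0Y=0$ and $U'A_0=0$. Orthonormalize $(B_1')^{-1}U$ and $B_2^{-1}Y$ to obtain $\tilde U=U+O(\epsilon)$ and $\tilde Y=Y+O(\epsilon)$, and put
\[
\tilde A=(1-\epsilon)^2\gamma\,\tilde U\tilde Y'+B_1A_0B_2 .
\]
The kernel of $B_1A_0B_2$ is spanned by $\tilde Y$, its range is orthogonal to $\tilde U$, and its nonzero singular values exceed $(1-\epsilon)^2\gamma$. Hence $V(\tilde A)=B_2^{-1}V(A)$, which has dimension at least $j$ and meets $\hat L$ nontrivially. Since $\gamma\le\sigma_1(Z)+d_j(Z)$, there is a constant $C$ with
\[
\hat d_j\le\|\hat Z-\tilde A\|\le(1+C\epsilon)\,d_j(Z)+C\epsilon\,\sigma_1(Z).
\]
The last term is $o_p(1)$ by Assumption 2.

Fix $\alpha'\in(\alpha,1)$, with quantiles $c'_\nu$, and choose $\eta>0$ such that $\sqrt{c_{\nu_j}}-2\eta\ge\sqrt{c'_{\nu_j}}$ for all $j$. Rejection implies $\hat d_j^2>c_{\nu_j}$ for all $j$. Outside an event of vanishing probability, it thus implies $d_j(Z)>\sqrt{c_{\nu_j}}-\eta$ for all $j$. By Skorokhod's representation, we may assume that $Z-M$ converges almost surely to a standard normal matrix $E$. Each $d_j$ is 1-Lipschitz, so the rejection probability is at most
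\[
\Pr[d_j(M+E)^2>c'_{\nu_j}\text{ for all }j]+o(1)\le\alpha'+o(1),
\]
by (\ref{main}). Let $\alpha'\downarrow\alpha$.

\subsection{Proof of Theorem 5}

After rotations, the top $p\times p$ block of $M$ is $\mathrm{diag}(s_1,\ldots,s_p)$ and its other rows are zero. The matrix $X=Z'Z-M'M-kI_p$ has entries
\[
X_{il}=s_iE_{il}+s_lE_{li}+\sum_{r>p}(E_{ri}E_{rl}-1_{\{i=l\}})+O_p(1).
\]
Divide $X_{il}$, $i\le l$, by $[(1+1_{\{i=l\}})(s_i^2+s_l^2+k)]^{1/2}$. By the central limit theorem, the ratios converge jointly to independent standard normals, for any sequence of $s_i$.

Consider the map $\mathcal A(H)=\tilde MH+H'\tilde M$ from $p\times p$ matrices onto symmetric matrices. The same divisors turn its entries, $i\le l$, into orthonormal linear functionals of $H$. Its Moore-Penrose inverse $\mathcal A^+$ therefore has operator norm at most $k^{-1/2}$. Moreover, if $H_0$ is an independent standard normal element of $\ker\mathcal A$, then $H=\mathcal A^+X+H_0$ converges in distribution to a standard normal matrix.

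With probability tending to one, the map $B\mapsto H-\mathcal A^+(B'B)$ is a contraction of the unit ball around $H$. Its fixed point $\tilde E=H+o_p(1)$ satisfies $\mathcal A(\tilde E)+\tilde E'\tilde E=X$, so
\[
(\tilde M+\tilde E)'(\tilde M+\tilde E)=Z'Z-\tfrac k2I_p .
\]
The modified test is thus the DRM test for the $p\times p$ matrix $\tilde M+\tilde E$. The size claim follows from Theorem 4 with $\epsilon_T=0$. The proof of Theorem 3a only requires that the noise is asymptotically standard normal and that $\sigma_1>0$ with probability tending to one. Both hold for $\tilde M+\tilde E$.

\end{document}
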